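\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\EU}{E_{\mathrm{U}}}
\newcommand{\EL}{E_{\mathrm{L}}}
\newcommand{\EP}{E_{\mathrm{P}}}

\begin{document}
\title{A Short Proof of the Weak--Noise Converse for a Fixed Modulator,
and Its Scope When the Modulator Depends on the SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Merhav's high signal--to--noise ratio (SNR) converse on the
weak--noise error--cost exponent of parameter modulation over the Gaussian
channel, under an outage exponent $\lambda$. As stated, that theorem fixes a
sequence of modulators and then lets the SNR grow. We prove it, for every
$\lambda$, from Fano's inequality and the entropy power inequality, with no
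tube packing and no regularity assumptions on the modulator or the outage
events. If the modulator may instead be redesigned for each SNR, we show that
the statement is false for power costs and large $\lambda$. For such
modulators we prove a finite--SNR converse in two cases: for every system,
throughout the range of $\lambda$ where Merhav's upper and lower bounds
coincide, and for every $\lambda$, when remote parameter values have disjoint
non--outage regions. In both cases the high--SNR bound follows for every
admissible cost function that does not depend on the block length.
\end{abstract}

\section*{I. Introduction}

A parameter $u\in[0,1]$ is to be estimated from the channel output
\begin{equation}
Y=f_n(u)+Z\in\R^n,
\end{equation}
where the modulator obeys $\|f_n(u)\|^2\le nP$ and $Z$ has independent
$\mathcal{N}(0,\sigma^2)$ components. The designer may write off a set of noise
vectors of probability $e^{-\lambda n}$ as an \emph{outage}. How quickly can the
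expected error cost decay on the remaining noise vectors?

Weak--noise errors were distinguished from anomalous ones in
\cite[Chap.~8]{WJ65}, and the outage event became a design variable in
\cite{KGT17}. The exponential formulation is due to Merhav \cite{M18}. His main
result, \cite[Theorem~1]{M18}, says that for all sequences $F$, $G$ and $\calO$
of modulators, estimators and outage events, the error--cost exponent satisfies
\begin{equation}\label{claim}
\limsup_{\gamma\to\infty}\,[\calE(F,G,\calO)-\EU(\lambda,\gamma)]\le 0,
\qquad \gamma=P/\sigma^2,
\end{equation}
with $\EU$ as in Section II. A lattice scheme attains this bound when
$\lambda\le\frac12\ln\frac e2$. The argument for (\ref{claim}) bounds the cost
in terms of the length of the curve $u\mapsto f_n(u)$. It then bounds that
length by an isoperimetric inequality and an approximate formula for the volume
of a tube, and treats discontinuities separately. The sequel \cite{M19} uses the
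same method, and we know of no other proof.

Theorem 1 below proves (\ref{claim}) without any geometry. Each time the bound
is violated at a new, lower noise level, the entropy power of the output drops
by a fixed amount, and this can happen only finitely often. The technique is
that of Bergmans' broadcast converse \cite{B74}, which was applied to bandwidth
expansion in \cite{RFZ06,TDS09}. The theme that one modulator cannot suit all
noise levels goes back to Ziv \cite{Z70}.

The order of the quantifiers matters here. In (\ref{claim}), $F$ is chosen
before the limit is taken, in keeping with the assumption in \cite{M18} that
the noise is small relative to the radius of curvature of the curve. But the
matching scheme changes with $\gamma$, so a claim of optimality needs
(\ref{claim}) for modulators that depend on $\gamma$. \emph{This stronger
reading is false in general.} For power costs and large $\lambda$, Theorem 4
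gives a counterexample that meets every listed assumption of \cite{M18}. What
fails is the premise of tube packing, that remote parameter values have disjoint
non--outage regions. In \cite{M18} this is treated as a consequence of the
outage constraint, while in \cite[Definition~1(b)]{M19} a condition of this kind
is imposed explicitly.

Theorem 2 recovers the stronger reading in two cases, provided that the cost
exponent $\zeta$ of Section II is uniformly continuous, as it is for every cost
that does not depend on $n$. If disjointness is assumed, a few lines prove the
bound for every $\lambda$. Without disjointness, the bound holds on a range that
contains all $\lambda\le\frac12\ln\frac e2$. For these costs, the optimality
claim of \cite{M18} therefore stands.

Section II sets up the problem and Section III proves the converse bounds.
Section IV gives a lattice--free derivation of the achievability bound, followed
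by the counterexample. Section V concludes.

\section*{II. Notation, Problem Formulation and Assumptions}

We write $a_n\doteq b_n$ if $\frac1n\ln(a_n/b_n)\to0$. A \emph{system} consists
of modulators $F=\{f_n\}$ that meet the power constraint, estimators
$G=\{g_n\}$, and outage events $\calO=\{\calO_n(u)\}$ with
$\Pr\{Z\in\calO_n(u)\}\le e^{-\lambda n}$ for all $u$, where $\lambda>0$. The
cost $\rho$ is even, convex and increasing on $[0,\infty)$, with $\rho(0)=0$,
and it may depend on $n$. Let
\[
D_n=\sup_u\E\{\rho(g_n[f_n(u)+Z]-u)\mid Z\notin\calO_n(u)\},\qquad
\calE=\calE(F,G,\calO)=\liminf_{n\to\infty}\frac{-\ln D_n}{n}.
\]
Let $w=w(\lambda)$ be the positive root of $w-\ln(1+w)=2\lambda$. The Chernoff
bound gives
\begin{equation}\label{chernoff}
\Pr\{\|Z\|^2\ge n\sigma^2[1+w(\lambda)]\}\le e^{-\lambda n}.
\end{equation}
Put $R(\lambda,\gamma)=\frac12\ln\frac{\gamma}{1+w}$. The assumptions of
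\cite{M18} are as follows.

\begin{itemize}
\item[A.1] There is a continuous $\zeta:(0,\infty)\to(0,\infty)$ such that
$\delta_n\doteq e^{-nc}$ implies $\rho(\delta_n)\doteq e^{-n\zeta(c)}$.

\item[A.2] When $[0,1]$ is cut into $e^{nR(\lambda,\gamma)}$ equal intervals,
$f_n$ is continuous on a fraction $e^{-o(n)}$ of them, and has finite length on
each of these.

\item[A.3] A vector of $\calO_n(u)$ stays in $\calO_n(u)$ when a zero component
is changed, and the covering radius of $\calO_n^c(u)$ vanishes as $\sigma\to0$.
\end{itemize}

The bound in (\ref{claim}) is $\EU(\lambda,\gamma)=\zeta[R(\lambda,\gamma)]$.
We assume A.1 throughout. Our converse bounds use neither A.2 nor A.3, and our
constructions satisfy both. Three elementary observations will be needed.

\begin{enumerate}
\item Let $\alpha\ge1$ be any constant for which $\zeta(c)-\alpha c$ is
non--decreasing. The value $\alpha=1$ always qualifies, because convexity gives
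$\rho(\theta t)\le\theta\rho(t)$ for $\theta\in[0,1]$. If $\rho$ does not depend
on $n$, then A.1 gives $\zeta(kc)=k\zeta(c)$ for all positive integers $k$. By
continuity $\zeta$ is then linear, and $\alpha$ can be taken to be its slope.

\item Let $\epsilon_n(\delta)=\sup_u\Pr\{|g_n[f_n(u)+Z]-u|\ge\delta\}$.
Markov's inequality, used as in \cite{M12,WM16}, gives
$\epsilon_n(\delta)\le e^{-\lambda n}+D_n/\rho(\delta)$. Hence, if
$\calE>\zeta(R)$ and $0\le\tau<R$, then
\begin{equation}\label{markov}
\delta_n\doteq e^{-n(R-\tau)}\quad\Longrightarrow\quad
\epsilon_n(\delta_n)\le e^{-\lambda n}+o(e^{-n\alpha\tau}).
\end{equation}

\item Suppose that $W$ takes $e^{O(n)}$ values, and that $Y$ determines a list
of $e^{o(n)}$ values which contains $W$ with probability tending to one. Then
$H(W|Y)=o(n)$. This is the form in which we use Fano's inequality.
\end{enumerate}

\section*{III. Converse Bound}

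Our first result contains \cite[Theorem~1]{M18} as it is stated.

\begin{theorem}
Assume A.1, and fix $\lambda>0$, $P$ and a sequence $F$ of modulators. Let $G$
and $\calO$ depend on $\sigma$ in any way that meets the outage constraint. Then
$\calE(F,G,\calO)\le\EU(\lambda,\gamma)$ for all sufficiently large $\gamma$.
In particular, (\ref{claim}) holds.
\end{theorem}

The proof tracks the entropy power $N(X)=e^{2h(X)/n}/(2\pi e)$ and its
conditional version $N(X|W)=e^{2h(X|W)/n}/(2\pi e)$. We use two textbook facts.
The first is $N(X)\le\E\|X\|^2/n$. The second is the conditional entropy power
inequality \cite{B74}: if $V\sim\mathcal{N}(0,sI)$ is independent of $(X,W)$,
then $N(X+V|W)\ge N(X|W)+s$.

\medskip\noindent
\textbf{Proof of Theorem 1.}
If the assertion fails, there are variances $\sigma_1^2,\sigma_2^2,\ldots$ with
$\sigma_{k+1}^2\le\sigma_k^2/2$, such that $R_k=R(\lambda,P/\sigma_k^2)>0$ and
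the exponent at variance $\sigma_k^2$ exceeds $\zeta(R_k)$.

Fix $K$, and let $M_k$ be the least power of two that is at least $e^{nR_k}$.
Let $U$ be uniform on $\{i/M_K:0\le i<M_K\}$, so that $W_k=\lfloor M_kU\rfloor$
is uniform on $M_k$ values for $k\le K$. Let $Y_k$ be $f_n(U)$ plus noise of
variance $\sigma_k^2$, generated by adding independent Gaussian noise to
$Y_{k+1}$ when $k<K$.

By (\ref{markov}) with $\tau=0$, the output $Y_k$ locates $U$ to within $1/M_k$
with probability tending to one, which leaves three candidates for $W_k$. By
Fano's inequality and data processing, both $I(W_k;Y_k)$ and $I(W_k;Y_{k+1})$
equal $nR_k+o(n)$. All the entropy powers involved are at most $P+\sigma_1^2$,
so for $k<K$,
\begin{align*}
N(Y_k)&\overset{\rm(a)}{=}e^{2R_k}N(Y_k|W_k)+o(1)\\
&\overset{\rm(b)}{\ge}e^{2R_k}\left[N(Y_{k+1}|W_k)+\sigma_k^2/2\right]+o(1)\\
&\overset{\rm(c)}{=}N(Y_{k+1})+\frac{P}{2(1+w)}+o(1).
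\end{align*}
Here (a) and (c) use $h(Y)=h(Y|W_k)+I(W_k;Y)$, (b) is the entropy power
inequality, and (c) also uses $e^{2R_k}\sigma_k^2=P/(1+w)$. Summing over $k$ and
letting $n\to\infty$ gives
\[
P+\sigma_1^2\ge\frac{(K-1)P}{2(1+w)},
\]
which is false for large $K$. \hfill$\Box$

\medskip
The same proof works with any positive constant in place of $1+w$. A fixed $F$
therefore falls arbitrarily far below $\EU$, and a matching scheme has to depend
on $\gamma$. To cover such schemes we need a bound at a single SNR. Define
\[
C(\lambda,\gamma)=\frac12\ln\left(1+\frac{\gamma}{1+w}\right)
=R(\lambda,\gamma)+O(1/\gamma).
\]
Let $\calY_n(u)=f_n(u)+\calO_n^c(u)$ be the non--outage region of $u$. We
formalize the premise of tube packing as follows.

\begin{itemize}
\item[A.4] There is a sequence $\ell_n=e^{o(n)}$ such that $\calY_n(u)$ and
$\calY_n(u')$ are disjoint whenever the length of $f_n$ between $u$ and $u'$,
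jumps included, exceeds $\sigma\ell_n$.
\end{itemize}

\begin{theorem}
Assume A.1, and let $\gamma$ be so large that $C(\lambda,\gamma)\ge\lambda$.
Suppose that either \emph{(i)} the system satisfies A.4, or \emph{(ii)}
$w(\lambda)\le2\alpha-1$. Then
\[
\calE(F,G,\calO)\le\zeta[C(\lambda,\gamma)].
\]
Hence, if $\zeta$ is uniformly continuous, (\ref{claim}) holds in both cases
even when the whole system depends on $\gamma$.
\end{theorem}

Case (ii) includes $w(\lambda)\le1$, that is, $\lambda\le\frac12\ln\frac e2$,
for every cost.

The plan is to multiply the noise variance by almost $1+w$, following
Haroutunian's change of measure \cite{H68}, and to show that a grid of parameter
values remains essentially decodable. Its rate is then bounded by the capacity
of the noisier channel. In case (ii) we compare the grid with orthogonal
signals, using the following lemma. It is the finite case of the entropic
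Kneser--Poulsen theorem of Aishwarya and Li \cite[Theorem~1.7]{AL24}, and we
include a proof by Gaussian interpolation.

\begin{lemma}
Let $W$ take finitely many values, and let $\|x_i-x_j\|\ge\|x_i'-x_j'\|$ for all
$i,j$. If $V,V'$ are standard Gaussian vectors of the appropriate dimensions,
independent of $W$, then $H(W|x_W+V)\le H(W|x_W'+V')$.
\end{lemma}

\noindent\textbf{Proof.}
Take $V,V'$ independent, and put $T=(\sqrt r\,x_W+V,\sqrt s\,x'_W+V')$ and
$\Phi(r,s)=I(W;T)$. Given $T$, let $W^*$ be an independent copy of $W$. For $X$
with finite second moment, \cite[Theorem~2]{GSV05} states that
$\frac{d}{dr}I(X;\sqrt rX+V)=\frac12\E\|X-\E[X|\sqrt rX+V]\|^2$. Applying this
conditionally on the second component of $T$ gives
\[
\frac{\partial\Phi}{\partial r}=\frac12\E\|x_W-\E[x_W|T]\|^2
=\frac14\E\|x_W-x_{W^*}\|^2 .
\]
Likewise $\partial\Phi/\partial s=\frac14\E\|x'_W-x'_{W^*}\|^2\le
\partial\Phi/\partial r$. Both derivatives are continuous by bounded
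convergence, so $\Phi(r,1-r)$ is non--decreasing and $\Phi(1,0)\ge\Phi(0,1)$.
\hfill$\Box$

\medskip\noindent
\textbf{Proof of Theorem 2.}
If the bound fails, continuity provides $R>C(\lambda,\gamma)$ with
$\calE>\zeta(R)$, and then $v\in(1,1+w)$ with
$\eta=R-\frac12\ln(1+\gamma/v)>0$. Let $U$ be uniform on a grid of
$e^{nR+o(n)}$ points, and let $\tilde Y=f_n(U)+\sqrt vZ$. Since
$I(U;\tilde Y)\le\frac n2\ln(1+\gamma/v)$,
\begin{equation}\label{capacity}
H(U|\tilde Y)\ge n\eta-o(n).
\end{equation}
We contradict this with the help of two facts.

First, the log--likelihood ratio between the laws of $\sqrt vZ$ and $Z$,
evaluated at $\sqrt vZ$ and divided by $n$, tends in probability to
$\frac12(v-1-\ln v)<\lambda$. For $\lambda'$ strictly between these two numbers,
we therefore have, uniformly over measurable sets $S$,
\begin{equation}\label{change}
\Pr\{\sqrt vZ\in S\}\le e^{\lambda'n}\Pr\{Z\in S\}+o(1).
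\end{equation}
Second, deciding between $u$ and $u'$ according to which is nearer to the
estimate cannot beat the likelihood ratio test. With $Q$ the standard Gaussian
tail, this gives the two--point bound of \cite{ZZ69}, a version of which is also
used in \cite{M18}:
\begin{equation}\label{twopoint}
Q\left(\frac{\|f_n(u)-f_n(u')\|}{2\sigma}\right)
\le\epsilon_n\left(\frac{|u-u'|}{2}\right).
\end{equation}

\emph{Case (i).} Use the grid $\{i/M:0\le i<M\}$ with $M=\lceil e^{nR}\rceil$.
By (\ref{markov}) and (\ref{twopoint}), consecutive signals are at least
$\sigma$ apart for large $n$. By A.4, at most $\ell_n+1$ grid points $u$ then
satisfy $\tilde Y\in\calY_n(u)$. By (\ref{change}), $U$ is among them with
probability tending to one. Thus $H(U|\tilde Y)=o(n)$, contrary to
(\ref{capacity}).

\emph{Case (ii).} Choose $K\ge2$ with $t=\lambda/(\alpha K)<\eta$, and note that
$Kt\le\lambda<R$. Put $B=\lceil e^{nt}\rceil$, $B'=\lceil e^{n(R-Kt)}\rceil$ and
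\[
U=\frac{1}{B'}\sum_{k=0}^Kb_k(2B)^{k-K},
\]
with independent uniform integer digits $0\le b_0,\ldots,b_{K-1}<B$ and
$0\le b_K<B'$. Two grid points whose highest differing digit has index $k$ are
at least $2\delta_k$ apart, where
$\delta_k=(2B)^{k-K}/(4B')\doteq e^{-n(R-kt)}$. Since $\alpha kt\le\lambda$,
(\ref{markov}) gives, for large $n$,
\begin{equation}\label{levels}
\epsilon_n(\delta_k)\le2e^{-n\alpha kt},\qquad 1\le k\le K.
\end{equation}
For $k=K$, this says that rounding the estimate to the grid recovers $b_K$
outside a set of noise vectors of probability at most $2e^{-\lambda n}$. By
(\ref{change}) and Fano's inequality, $H(b_K|\tilde Y)=o(n)$.

Now fix $b_K$. Since $v<1+w\le2\alpha$, we can pick $v'\in(v,2\alpha)$. Put
$A^2=2v'\sigma^2\ln B$. If the highest differing digit of $u$ and $u'$ has index
$k$, then (\ref{twopoint}), (\ref{levels}) and $\ln Q(x)\sim-x^2/2$ give, for
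large $n$,
\[
\|f_n(u)-f_n(u')\|^2\ge8\sigma^2n\alpha kt\,(1-o(1))\ge2kA^2,
\]
the case $k=0$ being trivial. Compare these signals with
$x'(u)=A\,(e_{b_1},\ldots,e_{b_{K-1}})$, where $e_0,\ldots,e_{B-1}$ is the
standard basis of $\R^B$. For the same pair, $\|x'(u)-x'(u')\|^2\le2kA^2$.

In noise of variance $v\sigma^2$, each of $b_1,\ldots,b_{K-1}$ can be decoded
from its own block of $x'$ with the threshold $\sigma\sqrt{2v\ln B}$. Indeed,
some wrong coordinate exceeds the threshold with probability at most
$BQ(\sqrt{2\ln B})\to0$, while $A$ exceeds it by an amount that tends to
infinity. Only $b_0$ remains unknown, so Lemma 1 and Fano's inequality give
$H(U|\tilde Y,b_K)\le\ln B+o(n)$. Altogether $H(U|\tilde Y)\le nt+o(n)$, which
contradicts (\ref{capacity}) because $t<\eta$. \hfill$\Box$

\section*{IV. Achievability}

We first recover \cite[Theorem~2]{M18}. The scheme is quantization followed by
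channel coding, as in \cite{KGT17,M18}, but standard random coding and
expurgation \cite{G68,P94} take the place of lattices. Poltyrev's exponent is
\[
\EP(\mu)=\begin{cases}
\frac12(\mu-1-\ln\mu),&1\le\mu\le2,\\
\frac12\ln(e\mu/4),&2\le\mu\le4,\\
\mu/8,&\mu\ge4.
\end{cases}
\]
Take $\EP^{-1}(\lambda)<\mu<\gamma$ and $M=\lceil(\gamma/\mu)^{n/2}\rceil$. Draw
$2M$ codewords independently and uniformly from the ball of radius $\sqrt{nP}$,
whose volume is $\Omega_n\doteq(2\pi eP)^{n/2}$. Let $p$ be the error
probability of a given codeword under nearest--neighbor decoding, and let
$T=\|Z\|^2/(n\sigma^2)$.

A competing codeword falls within $\|Z\|$ of the output with conditional
probability at most $(T/\gamma)^{n/2}$. For $0<s\le1$, therefore,
\[
\E p\le\E\min\{1,4(T/\mu)^{n/2}\}\le4\,\E(T/\mu)^{sn/2}
\le4\left[\frac{(1+s)^{1+s}}{(e\mu)^s}\right]^{n/2}.
\]
The last step uses $T\le(1+s)e^{T/(1+s)-1}$ and
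$\E e^{snT/(2+2s)}=(1+s)^{n/2}$. For $\mu\le4$, the choice $s=\min\{\mu-1,1\}$
gives the exponent $\EP(\mu)$.

For $\mu>4$, take $s=4/\mu$. If $d_j$ are the distances to the other codewords,
then $p\le\sum_je^{-d_j^2/8\sigma^2}$, so
$p^s\le\sum_je^{-d_j^2/2\mu\sigma^2}$ and
\[
\E p^s\le2M(2\pi\mu\sigma^2)^{n/2}/\Omega_n\doteq e^{-n/2}=e^{-sn\EP(\mu)}.
\]
In either case, the better half of some code consists of $M$ codewords, each
with error probability at most $e^{-n\EP(\mu)+o(n)}$.

Assign these codewords to $M$ equal subintervals of $[0,1]$, and estimate $u$ by
the midpoint of the decoded interval. Declare an outage if
$\|z\|^2>n\mu\sigma^2$, or if $z$ has no zero component and causes a decoding
error. Then A.3 holds and $D_n\le\rho(1/M)$. Since
$\frac12(\mu-1-\ln\mu)\ge\EP(\mu)>\lambda$, we have $\mu>1+w$, and the outage
constraint holds for large $n$. (For the remaining $n$, use only the first
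outage condition.) Also, there are exponentially fewer than
$e^{nR(\lambda,\gamma)}$ discontinuities, so A.2 holds. Letting
$\mu\downarrow\EP^{-1}(\lambda)$ proves the following.

\begin{theorem}[cf.\ \cite{M18}]
Assume A.1 and $\gamma>\EP^{-1}(\lambda)$. The supremum of $\calE$ over systems
designed for this $\gamma$ and satisfying A.2 and A.3 is at least
\[
\EL(\lambda,\gamma)=\zeta\left[\frac12\ln\frac{\gamma}{\EP^{-1}(\lambda)}\right].
\]
This equals $\EU(\lambda,\gamma)$ when $w(\lambda)\le1$.
\end{theorem}

We next show that $\EU$ can be exceeded when $\lambda$ is large. The scheme
superimposes on each codeword a small curve that carries the quantization error.
Its folds are closer together than tube packing allows, but confusing them is
too rare and too cheap to affect the exponent. This is a form of unequal error
protection, an approach suggested in \cite{WM16} for the problem without outage.

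Let $\rho(t)=|t|^\alpha$, fix an integer $q\ge6$, and suppose that
\begin{equation}\label{large}
1+w(\lambda)\ge12q^6[1+w(\alpha\ln q)],\qquad\gamma>25[1+w(\lambda)].
\end{equation}
Put $r=\sigma\sqrt{n[1+w(\lambda)]}$, $d=r/(\sqrt3q^3)$ and
$\calO_n(u)=\{z:\|z\|>r\}$. This event satisfies A.3, and by (\ref{chernoff}) it
meets the outage constraint. By (\ref{chernoff}) and (\ref{large}), we also have
$\Pr\{\|Z\|\ge d/2\}\le q^{-\alpha n}$. We twice use the fact that a ball of
radius $a$ in $\R^m$ contains at least $(a/b)^m$ points at mutual distances
greater than $b$, since the balls of radius $b$ around a maximal such set cover
it.

For the curve, let $m=\lfloor n/3\rfloor$ and $L=q^{3m}-1\doteq q^n$. Choose
$c_0,\ldots,c_L\in\R^m$ of norm at most $r/\sqrt3$, at mutual distances greater
than $d$. On $[3i,3i+3]$, let $\phi(s)$ travel from $(c_i,c_i,c_i)$ to
$(c_{i+1},c_{i+1},c_{i+1})$, moving the three blocks along straight lines, one
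block at a time. After padding with zeros, this is a polygonal curve
$\phi:[0,3L]\to\R^n$ with $\|\phi\|\le r$. At any two times $s,s'$, some block is
at rest at both. If $|s-s'|>6$, the corresponding indices $i,i'$ differ by at
least two, so that block occupies two different points $c_j$. Hence
\begin{equation}\label{folds}
|s-s'|>6\quad\Longrightarrow\quad\|\phi(s)-\phi(s')\|>d.
\end{equation}

For the codewords, note that $\sqrt{nP}-r>\frac45\sqrt{nP}$. The ball of radius
$\sqrt{nP}-r$ thus contains points $a_0,\ldots,a_{J-1}$ at mutual distances
greater than $4r$, where
$J=\lceil(\sqrt{nP}/5r)^n\rceil\doteq5^{-n}e^{nR(\lambda,\gamma)}$. Define
\[
f_n\left(\frac{j+s/(3L)}{J}\right)=a_j+\phi(s),\qquad0\le j<J,\quad0\le s<3L,
\]
and extend to $u=1$ by continuity. This modulator meets the power constraint. It
is piecewise linear with fewer than $J$ jumps, so it satisfies A.2.

The receiver finds the point $a_j+\phi(s)$, $s\in[0,3L]$, nearest to the output,
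taking the first pair $(j,s)$ in case of a tie, and returns $[j+s/(3L)]/J$. This
point is within $2\|Z\|$ of the transmitted one. Outside the outage event, $j$
is therefore correct and the error is at most $1/J$. If moreover $\|Z\|<d/2$,
then (\ref{folds}) bounds the error by $2/(LJ)$. Consequently,
\[
D_n\le\frac{J^{-\alpha}\left[(2/L)^\alpha+q^{-\alpha n}\right]}{1-e^{-\lambda n}}
\doteq\exp\{-n\alpha[R(\lambda,\gamma)+\ln(q/5)]\},
\]
and we arrive at our last result.

\begin{theorem}
Let $\rho(t)=|t|^\alpha$ with $\alpha\ge1$, and let $q\ge6$ be an integer. For
all $\lambda,\gamma$ that satisfy (\ref{large}), some system satisfying
A.1--A.3 has
\[
\calE(F,G,\calO)\ge\EU(\lambda,\gamma)+\alpha\ln(q/5).
\]
In particular, for these costs and all sufficiently large $\lambda$,
(\ref{claim}) fails if the modulator may depend on $\gamma$.
\end{theorem}

\section*{V. Summary and Conclusion}

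For a modulator fixed in advance, the converse of \cite{M18} follows from a
telescoping sum of entropy powers, under A.1 alone. For modulators that depend
on the SNR, it does not hold for all $\lambda$, but it survives where it was
claimed to be tight. By Theorems 2 and 3, when $\lambda\le\frac12\ln\frac e2$
and $\gamma$ is large, the best exponent over all systems satisfies
\[
\zeta\left[\frac12\ln\frac{\gamma}{1+w(\lambda)}\right]
\le\sup_{F,G,\calO}\calE(F,G,\calO)\le
\zeta\left[\frac12\ln\left(1+\frac{\gamma}{1+w(\lambda)}\right)\right].
\]
The gap vanishes as $\gamma\to\infty$ if $\zeta$ is uniformly continuous. We
have not determined where, between $w(\lambda)=2\alpha-1$ and the range
(\ref{large}), SNR--dependent systems begin to exceed $\EU$ in the high--SNR
limit.

\end{document}
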